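# Sharp Bounds on Compositional Proxy Error via Conditional Variance and Chain Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for protein and molecule design build objects part by part and are trained on a proxy reward. A peakier sampler scores higher on the proxy and is more exposed to its errors. Regularized reinforcement learning (RL) is known to be robust to certain per-step errors, but these errors are derived from the regularizer, so they cannot tell us how to regularize. We start from the error instead. Suppose that the $n$ positions of an object are filled in an order compatible with a poset $P$, and that the error has variance at most $\sigma^2$ over the reference completions of every partial object. The reference is a Bayesian network on $P$ whose nonzero token probabilities are at least $b$.

First, we prove that the error is sub-Gaussian with parameter $\sigma^2\Lambda/b$, where **$\Lambda$ is the logarithm of the number of chains of $P$**. The factor $\Lambda$ is optimal for every $P$, provided no token has probability above $2/3$. For the uniform reference on a fixed alphabet, we also determine the worst-case loss at every KL budget $1\le K\le n$, within a factor $O(\log^{3/2}n)$ for every poset. This loss is $\Theta(\sigma K)$ for left-to-right construction and $\Theta(\sigma\min\{K,\sqrt{K\log(en/K)}\})$ for any-order construction. Second, we deduce guarantees for soft operators. For posets of bounded width and fixed $b$, KL regularization solves the robust problem for every proxy, up to a constant rescaling of $\sigma$ and an additive $O(\sigma)$.

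## 1 Introduction

Many design tasks ask for discrete objects that are assembled from parts and are costly to test. A common approach is to fit a proxy reward $\Phi$ and train a sampler that favors objects with high proxy scores. Generative flow networks (GFNs) (Bengio et al., 2021) and soft RL methods both do this. The object is then judged by a true reward $r^*=\Phi+\delta$, and a sampler that concentrates on high values of $\Phi$ may also concentrate on low values of $\delta$.

Jiralerspong et al. (2025) argue that useful samplers must be much peakier than standard GFNs. They also propose that the error $\delta$ should be modeled compositionally, at every step of the construction, and they compute the per-step uncertainty sets that several soft operators protect against. This leaves open the question that connects their two points: *how far can a proxy be optimized if its error is controlled at every stage of construction?* Their sets depend on the operator and its temperature, and each operator is optimal for its own set.

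We answer this question for a model of error that mentions no operator. We assume only that the variance of $\delta$ is at most $\sigma^2$ over the completions of each partial object. Equivalently, the proxy predicts the difference between two independent completions with mean squared error at most $2\sigma^2$. We show that this second-moment condition forces Gaussian tails, at a scale given by one combinatorial invariant of the construction process.

**Our contributions:** (1) For processes whose positions obey arbitrary precedence constraints, we show that the optimal sub-Gaussian parameter of the error is of order $\sigma^2\Lambda$, where the **effective horizon** $\Lambda$ is the logarithm of the number of chains of positions (Thm. 4.1). This holds for every Bayesian network reference with nonzero token probabilities in $[b,2/3]$, with constants depending only on $b$. (2) For the uniform reference on a fixed alphabet, we determine the worst-case loss at every KL budget $K\ge1$. The answer is tight up to constants for constructions in equal layers, including left-to-right and any-order generation, and up to logarithmic factors in general (Thm. 4.2). (3) We bound how much a soft value can overstate the true reward, and we give two settings in which KL regularization is near-optimal (§5).

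## 2 Related work

Regularized control is equivalent to control with uncertain rewards (Derman et al., 2021; Brekelmans et al., 2022). Jiralerspong et al. (2025) bring this equivalence to compositional generation, with perturbations chosen separately at each state. We take from them the idea of constraining the error at every state. In our model all of the constraints apply to one function of the finished object, so constraints along different construction orders interact. The improvement from $n$ to $\Lambda$ comes from this interaction.

Work on reward overoptimization (Gao et al., 2023) offers two main kinds of guarantee. A second-moment condition under the reference leads to $\chi^2$ regularization (Laidlaw et al., 2025; Huang et al., 2025). A sub-Gaussian assumption gives a loss of order $\sqrt{\mathrm{KL}}$ (Russo & Zou, 2016; Mroueh, 2024). KL regularization can fail when the error has heavy tails (Kwa et al., 2024). Recent papers treat sub-Weibull rewards (Zhang et al., 2026) and independent Gaussian rewards learned from comparisons (Aouad et al., 2026). In these works, any tail behavior beyond the variance is a hypothesis. We derive it from variances and from the structure of the process.

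From the viewpoint of analysis, our condition is a form of bounded mean oscillation (BMO). For a total order it is martingale BMO. There, exponential tails are classical (John & Nirenberg, 1961; Garsia, 1973), and so is the link between the dual norm and entropy (Gundy, 1969; Garsia, 1973). For several parallel chains, the condition is a discrete analogue of the "little bmo" of Cotlar & Sadosky (1996). Standard Gaussian concentration on product spaces uses pointwise bounds on increments (Boucheron et al., 2013), which are stronger than our hypothesis. To our knowledge, Thms. 4.1 and 4.2 are new, including their any-order case on the Boolean cube.

Our proofs borrow several ideas. We pass from entropy bounds to concentration as in Marton (1996) and Bobkov & Götze (1999). Revealing coordinates at random is a standard tool on the cube; see Eldan & Gross (2022). Our lower bound starts from the classical BMO function $\log|y|$, and its anti-concentration step is in the spirit of Gurel-Gurevich et al. (2014) and Armstrong & Zeitouni (2016). Thm. 5.1 applies the methods of Coifman & Rochberg (1980) and Rubio de Francia (1984).

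## 3 Background and Motivation

**Posets.** Let $(P,\prec)$ be a partially ordered set of $n\ge1$ positions, where $u\prec v$ means that $u$ must be filled before $v$. A *chain* is a set of pairwise comparable positions, and the empty set counts as a chain. The *width* $w(Q)$ of $Q\subseteq P$ is the largest number of pairwise incomparable positions in $Q$. A *down-set* contains all predecessors of its elements, and an *up-set* is the complement of a down-set.

**Discrete compositional processes (DCPs).** We consider the following DCPs. An object assigns one of $B\ge2$ tokens to each position. A state $s$ assigns tokens to a down-set. A position is *available* if it is unfilled and all its predecessors are filled, and an action fills one available position. A total order gives left-to-right generation. A poset with no relations gives any-order generation. A rooted tree describes attaching fragments to a growing scaffold.

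**Reference.** The reference $\mu$ is a Bayesian network on $P$:
$$\mu(x)=\prod_{v\in P}\mu_v(x_v\mid x_{\prec v}).$$
We discard objects and states of probability zero. We use two assumptions.

- **(A1)** Every nonzero conditional probability $\mu_v(a\mid x_{\prec v})$ is at least $b$.
- **(A2)** No conditional probability $\mu_v(a\mid x_{\prec v})$ exceeds $2/3$.

The uniform reference satisfies both, with $b=1/B$. A *sampler* is any distribution $p$ on objects. We write $\mathrm{KL}(p):=\mathrm{KL}(p\,\|\,\mu)$, and logarithms are natural.

**Soft operators.** For $\omega>0$, the Gibbs variational formula states that
$$V_\omega(\Phi):=\frac1\omega\log\mathbb E_\mu e^{\omega\Phi}=\max_p\Big\{\mathbb E_p\Phi-\frac{\mathrm{KL}(p)}{\omega}\Big\},\tag{1}$$
with maximizer $p_\omega\propto\mu e^{\omega\Phi}$. For uniform $\mu$, $V_\omega$ is the root value of the mellowmax operator (Asadi & Littman, 2017). In that case $p_\omega$ is both its terminal distribution and the GFN target.

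**Compositional uncertainty.** Our uncertainty set is
$$\mathcal R_\sigma:=\big\{\delta:\ \mathbb E_\mu\delta=0,\ \ \mathrm{Var}_\mu(\delta\mid s)\le\sigma^2\text{ for every state }s\big\}.\tag{2}$$
It is bounded, convex and symmetric. The condition on the mean is a normalization, since a constant offset affects all samplers equally. We impose no separate bound on the conditional bias $\mathbb E_\mu[\delta\mid s]$. By symmetry, the largest loss of true reward at KL budget $K$ is $\sigma\Psi(K)$, where
$$\Psi(K):=\max\{\mathbb E_p\delta:\ \delta\in\mathcal R_1,\ \mathrm{KL}(p)\le K\}.$$
The function $\Psi$ is nondecreasing. Mixing $p$ with $\mu$ shows that
$$\Psi(tK)\ge t\,\Psi(K)\qquad\text{for }t\in[0,1].\tag{3}$$

The known bound on $\Psi$ uses a single construction order. We include its short proof in App. A.2.

**Theorem 3.1 (John–Nirenberg).** *Under (A1), every $\delta\in\mathcal R_\sigma$ and every sampler $p$ satisfy $|\mathbb E_p\delta|\le5\sigma(\mathrm{KL}(p)+1)/\sqrt b$.*

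### 3.1 Limitations of existing bounds

**Motivating example.** Suppose that the variance is bounded only at the empty state. By Cauchy–Schwarz, the worst-case loss of $p$ is then exactly $\sigma\sqrt{\chi^2(p\,\|\,\mu)}$. Under the uniform reference on proteins, a sampler that fixes ten amino acids can lose about $20^5\sigma$.

Thm. 3.1 replaces this exponential dependence on the budget by a linear one. However, a proxy with Gaussian tails and unit scale gains only $O(\sqrt K)$ at budget $K$. A linear bound on the loss cancels that gain once $K$ is of order $1/\sigma^2$, however large the object is. To justify peakier samplers, we need to know when the loss grows more slowly than $K$.

## 4 The effective horizon

**Definition 4.1.** The *effective horizon* of $P$ is
$$\Lambda=\Lambda(P):=\log\#\{\text{chains of }P\}.$$

It lies between $\log(n+1)$ and $n\log2$. It is also easy to compute. If $N_v$ is the number of chains with least element $v$, then $N_v=1+\sum_{u\succ v}N_u$ and $e^\Lambda=1+\sum_vN_v$.

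### 4.1 The chain-counting law

We call $\delta$ *sub-Gaussian with parameter $\nu$* if $\log\mathbb E_\mu e^{\theta\delta}\le\nu\theta^2/2$ for all real $\theta$.

**Theorem 4.1 (Chain-counting law).** *Let $P$ be any poset.*

*(i) Under (A1), every $\delta\in\mathcal R_\sigma$ and every sampler $p$ satisfy*
$$|\mathbb E_p\delta|\le\sigma\sqrt{2\Lambda\,\mathrm{KL}(p)/b}.$$
*Consequently, $\delta$ is sub-Gaussian with parameter $\sigma^2\Lambda/b$.*

*(ii) Under (A2), some $\delta\in\mathcal R_\sigma$ satisfies*
$$\mu(\delta\ge\sigma\Lambda/60)\ge e^{-2\Lambda}.$$
*Consequently, this $\delta$ has no sub-Gaussian parameter below $\sigma^2\Lambda/14400$.*

For (i), we reveal a sample from $p$ by repeatedly choosing a uniformly random available position. If $m$ positions are available, their effects on the error are orthogonal and share one variance budget. The step therefore contributes $1/m$ to the horizon. It also removes, on average, at least a fraction $1/(2m)$ of the remaining chains. So the contributions sum to at most $2\Lambda$ in expectation. See App. B.

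For (ii), we need a single function whose variance is bounded at all states, across all construction orders. Up to sign, scale and an additive constant, we use
$$\log\Big(1+\Big(\sum_{v}\sqrt{N_v}\,\xi_v-y_0\Big)^2\Big),$$
where $\xi_v$ is a centered two-valued feature of the token at $v$ and $y_0$ is a constant. With these weights, no available position outweighs all the other unfilled positions together, whatever the state. See App. C.

**Corollary 4.1.** *Under (A1) and (A2), for all $K\ge1$,*
$$\frac{\min\{K,\Lambda\}}{120}\le\Psi(K)\le\frac{\min\{10K,\sqrt{2\Lambda K}\}}{\sqrt b}.$$

The upper bound combines Thms. 3.1 and 4.1(i). For the lower bound, condition $\mu$ on the event in Thm. 4.1(ii) and apply (3). Thus, for fixed $b$, $\Lambda$ is the budget at which the loss stops being linear: $\Psi(K)=\Theta(K)$ for $1\le K\le\Lambda$, and $\Psi(K)/K\to0$ as $K/\Lambda\to\infty$.

These bounds apply to every sampler, whatever its operator or generation order. The poset describes the partial objects on which the proxy is assumed to be accurate. Changing the order in which a sampler writes its tokens does not by itself improve robustness.

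### 4.2 Every budget

Beyond $K=\Lambda$, the loss depends on more of the poset. Define
$$\Gamma(K):=\max\Big\{\frac{|Q|}{\sqrt{w(Q)}}:\ Q\subseteq P,\ 1\le|Q|\le K\Big\}.$$
We call $P$ *$h$-layered* if it consists of $h$ layers of equal size, with $u\prec v$ exactly when $u$ lies in an earlier layer than $v$.

**Theorem 4.2 (Loss at every budget).** *Let $\mu$ be uniform and let $K\in\{1,\dots,n\}$. The following hold with positive constants that depend only on $B$.*

*(i) For every poset, $\ c\,\Gamma(K)\le\Psi(K)\le C\log^{3/2}(2n)\,\Gamma(K)$.*

*(ii) For every $h$-layered poset,*
$$\Psi(K)=\Theta\Big(\min\Big\{K,\sqrt{hK\log(en/K)}\Big\}\Big).$$

The proof is in App. D. Since $\mathrm{KL}(p)\le n\log B$ for every $p$, monotonicity and (3) extend the result to all real budgets $K\ge1$, with $\Psi(K)=\Theta(\Psi(n))$ for $K\ge n$. Table 1 lists the main cases.

| States with variance at most $\sigma^2$ | $\Lambda$ | Worst-case loss divided by $\sigma$ |
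|---|---|---|
| Prefixes | $n\log2$ | $\Theta(K)$ |
| States of $h$ equal layers | $h\log(1+n/h)$ | $\Theta(\min\{K,\sqrt{hK\log(en/K)}\})$ |
| Rooted subtrees of a tree of height $h$ | $\Theta(h+\log n)$ | $O(\min\{K,\sqrt{(h+\log n)K}\})$, tight for $K\le\Lambda$ |
| All partial assignments | $\log(n+1)$ | $\Theta(\min\{K,\sqrt{K\log(en/K)}\})$ |

*Table 1: Worst-case loss for the uniform reference, a fixed alphabet and $1\le K\le n$. The first row is classical. In a tree, a position with $j$ ancestors is the greatest element of $2^j$ chains.*

## 5 Soft operators via robust RL

### 5.1 The price of a peaky sampler

The robust interpretation of regularization treats the soft value as a guarantee on the true reward. We measure how far this guarantee can fail:
$$\mathrm{Gap}(\omega):=\sup_\Phi\ \sup_{\delta\in\mathcal R_\sigma}\big\{V_\omega(\Phi)-\mathbb E_{p_\omega}[\Phi+\delta]\big\}.$$
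App. E.1 shows that this is the smallest constant shift that places $\mathcal R_\sigma$ inside $\{\delta:\mathbb E_\mu e^{-\omega\delta}\le1\}$. The latter is the object-level form of the mellowmax uncertainty set of Jiralerspong et al. (2025).

**Corollary 5.1.** *Under (A1) and (A2), $\mathrm{Gap}(\omega)\le\omega\sigma^2\Lambda/(2b)$ for every $\omega>0$. Moreover,*
$$\mathrm{Gap}(\omega)\le\frac{5\sigma}{\sqrt b}\quad\text{if }\omega\sigma\le\frac{\sqrt b}{5},\qquad\qquad\mathrm{Gap}(\omega)\ge\frac{\sigma\Lambda}{120}\quad\text{if }\omega\sigma\ge240.$$

For fixed $b$, the gap rises from $O(\sigma)$ to order $\sigma\Lambda$ as $\omega\sigma$ crosses a range of constants. The size of this rise is linear in $n$ if the proxy is accurate only on prefixes, and logarithmic if it is accurate on all partial assignments.

### 5.2 Near-optimality of KL regularization

Define the robust value
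$$V^{\mathrm{rob}}_\sigma(\Phi):=\max_p\min_{\delta\in\mathcal R_\sigma}\mathbb E_p[\Phi+\delta].$$
When the width is bounded, Thm. 3.1 has a converse for each individual sampler.

**Theorem 5.1.** *Let $w=w(P)$. Every sampler $p$ satisfies*
$$\max_{\delta\in\mathcal R_\sigma}\mathbb E_p\delta\ge\frac\sigma3\Big(\frac{\mathrm{KL}(p)}{w+1}-1\Big).\tag{4}$$
*Under (A1), set $\omega=\sqrt b/(5\sigma)$ and $\sigma'=15(w+1)\sigma/\sqrt b$. Then, for every proxy $\Phi$,*
$$\min_{\delta\in\mathcal R_\sigma}\mathbb E_{p_\omega}[\Phi+\delta]\ge V^{\mathrm{rob}}_{\sigma'}(\Phi)-\sigma'/2.$$

So for bounded width and fixed $b$, a temperature proportional to the noise level is near-optimal for every proxy. For arbitrary width, we have a worst-case statement.

**Corollary 5.2 (Minimax regret).** *Let $\mu$ be uniform. For a rule that maps each proxy $\Phi$ to a sampler $\hat p$, define its regret at budget $K$ as the supremum of $\mathbb E_q[\Phi+\delta]-\mathbb E_{\hat p}[\Phi+\delta]$ over $\Phi$, $\delta\in\mathcal R_\sigma$ and $q$ with $\mathrm{KL}(q)\le K$. Every rule has regret at least $\sigma\Psi(K)$. A rule that always outputs some $p_\omega$, with $\omega\in[0,\infty]$ chosen from $\Phi$ and $K$, has regret at most $2\sigma\Psi(K)$.*

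The comparators $q$ include the uniform distribution on any set containing at least a fraction $e^{-K}$ of the objects, such as those with the highest true reward.

## 6 Examples

We report no experiments. Instead, we illustrate the results through two questions.

### 6.1 Which errors satisfy the assumption? [Q1]

Let $\mu$ be uniform. For every poset, $\mathcal R_\sigma$ contains the centered versions of the following errors.

- Any error with values in an interval of length $2\sigma$.
- Any sum of single-position effects with total variance at most $\sigma^2$.
- Any error that changes by at most $d_v$ when position $v$ changes, where $\sum_vd_v^2\le4\sigma^2$. This follows from the Efron–Stein inequality.

Errors can also be added, since $\mathcal R_{\sigma_1}+\mathcal R_{\sigma_2}\subseteq\mathcal R_{\sigma_1+\sigma_2}$. Each listed type has sub-Gaussian parameter $O(\sigma^2)$ for fixed $B$. Thm. 4.1(ii) shows that, as $n$ grows, $\mathcal R_\sigma$ contains errors that are worse than any bounded combination of them.

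### 6.2 How much true reward can be guaranteed? [Q2]

Let $\mu$ be uniform on $\{-1,1\}^n$ and let $\Phi(x)=n^{-1/2}\sum_vx_v$. This proxy has variance $1$ and maximum $\sqrt n$.

**Proposition 6.1.** *For $\sigma$ below a sufficiently small absolute constant, the robust value of this proxy is:*

*(a) at most $2\sqrt{\log(1/\sigma)}+1$ if the variance is bounded only at the empty state;*

*(b) $\Theta(\min\{1/\sigma,\sqrt n\})$ if it is bounded at all prefixes;*

*(c) at least $(1-2\sigma)\sqrt n$ if it is bounded at all partial assignments.*

For fixed $\sigma$, the guaranteed gain stays bounded as $n$ grows in the first two cases. In the third, maximizing the proxy outright keeps a fraction $1-2\sigma$ of the predicted gain.

## 7 Conclusion

When a proxy's error has bounded variance at every partial object, its worst-case sub-Gaussian parameter is governed by the number of chains in the precedence poset. Under (A1) and (A2), this number also determines the budget at which the loss becomes sublinear and the price of a peaky sampler.

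Several limitations remain. The variance bound is assumed at every state, which an ordinary validation set cannot certify. Our constants are not optimized and the upper bounds depend on $b$, so the results give orders of growth rather than numerical settings. The guarantees concern expected true reward and do not address distances between candidates. Finally, the factor $\log^{3/2}(2n)$ between the bounds of Thm. 4.2(i) leaves open a formula for $\Psi$ that is tight up to constants for all posets and budgets.

# Appendix

By scaling, we take $\sigma=1$ in Appendices A–D.

## A Preliminaries

### A.1 Standard tools

We use the following facts.

- **Pinsker's inequality.** $\|q-q'\|_1^2\le2\,\mathrm{KL}(q\,\|\,q')$.
- **Hoeffding's lemma.** If $\xi$ is centered with values in an interval of length $L$, then $\mathbb Ee^{t\xi}\le e^{t^2L^2/8}$.
- **Doob's inequalities.** For a martingale $(M_t)_{t\le n}$, we have $\Pr(\max_t|M_t-M_0|\ge a)\le\mathbb E(M_n-M_0)^2/a^2$. For $\alpha>1$, we have $\|\max_t|M_t|\|_\alpha\le\frac{\alpha}{\alpha-1}\|M_n\|_\alpha$.
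- **Dilworth's theorem** (Dilworth, 1950). A finite poset of width $w$ can be partitioned into $w$ chains.

Suppose that $q$ is supported on the support of $q'$, and that the nonzero probabilities of $q'$ are at least $b$. The vector $q-q'$ sums to zero, so $\|q-q'\|_2^2\le\frac12\|q-q'\|_1^2$. Pinsker's inequality then gives
$$\chi^2(q\,\|\,q')\le\|q-q'\|_2^2/b\le\mathrm{KL}(q\,\|\,q')/b.\tag{5}$$

The marginal of $\mu$ on a down-set $I$ is $\prod_{v\in I}\mu_v(x_v\mid x_{\prec v})$. Hence, given a state $s$, the tokens at the available positions are independent, with laws $\mu_v(\cdot\mid s):=\mu_v(\cdot\mid x_{\prec v})$.

### A.2 Proof of Thm. 3.1

Reveal $X\sim\mu$ in one fixed admissible order, and let $M_t$ be the conditional mean of $\delta$ after $t$ steps. Each increment has conditional variance at most $1$. By (A1), its absolute value is at most $J:=b^{-1/2}$.

Set $\tau_0=0$, and let $\tau_{j+1}$ be the first $t>\tau_j$ with $|M_t-M_{\tau_j}|\ge2$, or $\infty$ if there is none. Doob's inequality, applied from the state at time $\tau_j$, gives $\Pr(\tau_{j+1}<\infty\mid\tau_j<\infty)\le1/4$.

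Let $G$ be the first index with $\tau_G=\infty$. Then $\Pr(G>j)\le4^{-j}$, so
$$\mathbb E2^G=2+\sum_{j\ge1}2^j\Pr(G>j)\le3.$$
Also $|\delta|\le(G-1)(2+J)+2\le3JG$. Applying (1) to $|\delta|$ with $\omega=\log2/(3J)$ yields
$$\mathbb E_p|\delta|\le\frac{3J}{\log2}\big(\mathrm{KL}(p)+\log3\big)\le5J\big(\mathrm{KL}(p)+1\big).\qquad\square$$

## B Proof of Thm. 4.1(i)

### B.1 Random construction orders

Fix $\delta\in\mathcal R_1$, a sampler $p$ and rates $r_v>0$. Draw $X\sim p$. Independently of $X$, order the positions by repeatedly choosing an available position $v$ with probability $r_v/R$, where $R$ is the total rate of the available positions. Let $s_t$ be the restriction of $X$ to the first $t$ positions, and let $R_t$ be the total available rate at $s_t$. Define
$$T(r):=\mathbb E\sum_{t=0}^{n-1}\frac1{R_t}.$$

For $v$ available at $s$, let $p_v(\cdot\mid s)$ be the law of $X_v$ under $p$ given $s$, and put
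$$D_v(s):=\mathrm{KL}\big(p_v(\cdot\mid s)\,\|\,\mu_v(\cdot\mid s)\big)\le\log(1/b).$$
Let $k_v$ be the expectation of $D_v(s)$ at the state $s$ in which $v$ is chosen. The chain rule for KL holds for each fixed order, and averaging over orders gives
$$\sum_vk_v=\mathrm{KL}(p),\qquad0\le k_v\le\log(1/b).\tag{6}$$

**Lemma B.1.** *Under (A1), $\ |\mathbb E_p\delta|^2\le b^{-1}\,T(r)\sum_vr_vk_v$.*

*Proof.* Let $M(s):=\mathbb E_\mu[\delta\mid s]$, so that $M(s_0)=0$ and $M(s_n)=\delta(X)$. Fix a state $s$. For each available $v$, define
$$\ell_v(a):=\mathbb E_\mu[\delta\mid s,\ x_v=a]-M(s).$$
In $L^2(\mu(\cdot\mid s))$, the function $\ell_v(x_v)$ is the projection of $\delta-M(s)$ onto the centered functions of $x_v$. These subspaces are mutually orthogonal, because the available tokens are independent. Bessel's inequality gives
$$\sum_{v\text{ available}}\|\ell_v\|^2\le\mathrm{Var}_\mu(\delta\mid s)\le1.\tag{7}$$
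Since $\ell_v$ is centered under $\mu_v(\cdot\mid s)$, Cauchy–Schwarz and (5) give
$$\Big|\sum_ap_v(a\mid s)\ell_v(a)\Big|\le\|\ell_v\|\sqrt{D_v(s)/b}.$$

The order is independent of $X$. So, given $s_t=s$ and the next position $v$, the next token has law $p_v(\cdot\mid s)$. Using (7) and Cauchy–Schwarz over the available positions,
$$\big|\mathbb E[M(s_{t+1})-M(s_t)\mid s_t=s]\big|\le\sum_v\frac{r_v}{R_t}\|\ell_v\|\sqrt{\frac{D_v(s)}b}\le\sqrt{\frac1{bR_t}}\ \sqrt{\sum_v\frac{r_v}{R_t}\,r_vD_v(s)}.\tag{8}$$
Sum over $t$, take expectations and apply Cauchy–Schwarz once more. The squares of the first factors have expected sum $T(r)/b$. The squares of the second factors have expected sum $\sum_vr_vk_v$. $\square$

### B.2 Counting chains

For an up-set $U$, let $N(U)$ be the number of chains contained in $U$. A chain whose least element is in $U$ lies entirely in $U$, so
$$N(U)=1+\sum_{v\in U}N_v.\tag{9}$$

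**Lemma B.2.** *If all rates equal $1$, then $T(r)\le2\Lambda$.*

*Proof.* Let $U\neq\emptyset$ be the set of unfilled positions and let $A$ be its set of minimal elements. These are the available positions, so the total rate is $|A|$.

A chain in $U$ contains at most one element of $A$, and exactly $\sum_{v\in A}N_v$ chains contain one. Any other chain, including the empty chain, can be extended by placing an element of $A$ below it. This map is injective, since deleting the least element reverses it. Hence $\sum_{v\in A}N_v\ge N(U)/2$.

By (9), filling $v$ reduces $N(U)$ by $N_v$. For a uniform $v\in A$,
$$\mathbb E\big[\log N(U)-\log N(U\setminus\{v\})\big]\ge\frac1{|A|}\sum_{v\in A}\frac{N_v}{N(U)}\ge\frac1{2|A|}.$$
Summing over steps, the left side telescopes to $\log N(P)-\log N(\emptyset)=\Lambda$. $\square$

Lemmas B.1 and B.2, together with (6), give $|\mathbb E_p\delta|\le\sqrt{2\Lambda\,\mathrm{KL}(p)/b}$. By (1),
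$$\log\mathbb E_\mu e^{\theta\delta}\le\sup_{K\ge0}\Big\{|\theta|\sqrt{2\Lambda K/b}-K\Big\}=\frac{\theta^2\Lambda}{2b}.$$
This proves Thm. 4.1(i). $\square$

## C Proof of Thm. 4.1(ii)

### C.1 The weighted sum

By (A2), each law $\mu_v(\cdot\mid x_{\prec v})$ has a set of tokens with probability in $[1/3,2/3]$. Indeed, either one token has probability at least $1/3$, or we can add tokens until the total first reaches $1/3$. Taking the complement if needed, we obtain a set $A_v$ with probability $\rho_v\in[1/3,1/2]$. Both may depend on $x_{\prec v}$. Define
$$\xi_v:=\frac{\mathbf 1[x_v\in A_v]}{\rho_v}-1,\qquad S:=\sum_v\sqrt{N_v}\,\xi_v.$$
Given any state at which $v$ is available,
$$\mathbb E\xi_v=0,\qquad\xi_v\in[-1,2],\qquad\xi_v^2\ge1,\qquad\mathbb E\xi_v^2\le2.\tag{10}$$
If $v$ is minimal in an up-set $U$, deleting $v$ maps the chains with least element $v$ injectively to chains of $U\setminus\{v\}$. Therefore
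$$N_v\le N(U\setminus\{v\}).\tag{11}$$

### C.2 Anti-concentration at every state

Let $F(y,W):=W^{-1/9}\exp(-y^2/(9W))$.

**Lemma C.1.** *Suppose that $\xi$ satisfies (10), that $W=W'+a^2$, and that $0<a^2\le W'$. Then $\mathbb EF(y+a\xi,W')\le F(y,W)$ for every real $y$.*

*Proof.* Expand the square, use $\xi^2\ge1$, and apply Hoeffding's lemma with $L=3$ to the cross term:
$$\mathbb E\exp\Big(-\frac{(y+a\xi)^2}{9W'}\Big)\le\exp\Big(-\frac{y^2+a^2}{9W'}+\frac{y^2a^2}{18W'^2}\Big).$$
Since $W\le2W'$,
$$\frac1{W'}-\frac1W=\frac{a^2}{WW'}\ge\frac{a^2}{2W'^2}.$$
The exponent is therefore at most $-y^2/(9W)-a^2/(9W')$. Finally,
$$e^{-a^2/(9W')}\le(1+a^2/W')^{-1/9}=(W'/W)^{1/9}.\qquad\square$$

**Lemma C.2.** *Fix a real $y_0$ and let $Z:=1+(S-y_0)^2$. Let $s$ be a state with unfilled set $U$, and put*
$$y:=\sum_{v\notin U}\sqrt{N_v}\,\xi_v-y_0,\qquad Z_s:=N(U)+y^2.$$
*Then $\mathbb E_\mu[\log^2(Z/Z_s)\mid s]\le14^2$.*

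*Proof.* The number $y$ is determined by $s$, because the filled positions form a down-set. Fix $z\ge1$ and fill $U$ in any fixed admissible order. After $t$ further steps, let $U_t$ be the unfilled set, and put
$$Y_t:=\sum_{v\notin U_t}\sqrt{N_v}\,\xi_v-y_0,\qquad W_t:=z-1+N(U_t).$$
If step $t+1$ fills $v$, then (9) and (11) give $W_t=W_{t+1}+N_v$ and $N_v\le W_{t+1}$. By Lemma C.1, $F(Y_t,W_t)$ is a supermartingale. Its final value is $F(S-y_0,z)$. Using $e^{-u}\le1/(1+u)$ for $u\ge0$,
$$z^{-1/9}\,\mathbb E_\mu\big[e^{-(S-y_0)^2/(9z)}\mid s\big]\le F(y,W_0)\le(W_0+y^2)^{-1/9}\le Z_s^{-1/9}.$$
On the event $Z\le z$, the exponential on the left is at least $e^{-1/9}$. Hence
$$\mu(Z\le z\mid s)\le(ez/Z_s)^{1/9}.$$
This also holds for $0<z<1$, since $Z\ge1$.

For the upper tail, the remaining increments are martingale differences. By (9) and (10),
$$\mathbb E_\mu[Z\mid s]\le1+y^2+2(N(U)-1)\le2Z_s.$$
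Together with Markov's inequality, we obtain
$$\mu\big(|\log(Z/Z_s)|\ge t\mid s\big)\le e^{(1-t)/9}+2e^{-t}.$$
Integrating against $2t\,dt$ bounds the second moment by $162e^{1/9}+4<196$. $\square$

### C.3 The extremal error

Suppose first that $\Lambda\ge30$. We have $\mathbb E_\mu S^2\le2e^\Lambda$, so $|S|\le2e^{\Lambda/2}$ with probability at least $1/2$. This range is covered by at most $3e^{\Lambda/2}$ intervals of length $2$. One of them, with center $y_0$, contains $S$ with probability at least $e^{-\Lambda/2}/6\ge e^{-2\Lambda}$. For this $y_0$, define
$$\delta:=\frac{\mathbb E_\mu\log Z-\log Z}{14}.$$
By Lemma C.2, $\delta\in\mathcal R_1$. At the empty state we have $Z_s\ge e^\Lambda$, so the same lemma gives $\mathbb E_\mu\log Z\ge\Lambda-14$. When $|S-y_0|\le1$ we have $Z\le2$, and therefore
$$\delta\ge(\Lambda-15)/14\ge\Lambda/28.$$

Now suppose that $\Lambda<30$. Take $\delta=\xi_v/2$ for a minimal position $v$. It is centered and bounded by $1$ in absolute value, so it belongs to $\mathcal R_1$. It is at least $1/2\ge\Lambda/60$ with probability at least $1/3$. Since $\Lambda\ge\log2$, this probability exceeds $e^{-2\Lambda}$.

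Finally, a sub-Gaussian parameter $\nu$ implies $\mu(\delta\ge t)\le e^{-t^2/(2\nu)}$. Taking $t=\Lambda/60$ forces $\nu\ge\Lambda/14400$. $\square$

## D Proof of Thm. 4.2

In this section $\mu$ is uniform, $b=1/B$, and $C$ denotes constants that depend only on $B$. Subsets of $P$ carry the induced order.

**Lemma D.1.** *Let $Q_1,\dots,Q_j$ be disjoint nonempty subsets of $P$, and put $\Lambda_i:=\Lambda(Q_i)$. Then*
$$\Psi\Big(\sum_i\Lambda_i\Big)\ge\frac1{120}\Big(\sum_i\Lambda_i^2\Big)^{1/2}.$$

*Proof.* Apply Thm. 4.1(ii) to $Q_i$ to obtain an error $\delta_i$ and an event, both depending only on the tokens in $Q_i$. Let $p_i$ be the equal mixture of the uniform law on these tokens and the same law conditioned on the event. Then $\mathrm{KL}(p_i)\le\Lambda_i$ and $\mathbb E_{p_i}\delta_i\ge\Lambda_i/120$.

A state of $P$ restricts to a state of each $Q_i$, and the $\delta_i$ are independent given that state. Hence $\sum_ia_i\delta_i\in\mathcal R_1$ whenever $\sum_ia_i^2=1$. Take $a_i$ proportional to $\Lambda_i$, and let $p$ be the product of the $p_i$, with all other positions uniform. $\square$

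### D.1 General posets

**Lower bound.** Let $Q$ attain $\Gamma(K)$, and partition it into $w(Q)$ chains $Q_i$. Then $\Lambda_i=|Q_i|\log2$, so $\sum_i\Lambda_i\le K$. By Cauchy–Schwarz, $(\sum_i\Lambda_i^2)^{1/2}\ge\Gamma(K)\log2$. Lemma D.1 gives the claim.

**Upper bound.** If $P$ has a chain of size $K$, then $\Gamma(K)=K$ and Thm. 3.1 suffices. Assume from now on that all chains are smaller.

Partition $P$ into chains $C_1,C_2,\dots$ by repeatedly removing a longest remaining chain. For each $a\ge0$ such that $C_{2^a}$ exists, put
$$h_a:=|C_{2^a}|,\qquad G_a:=\bigcup_{2^a\le i<2^{a+1}}C_i.$$
There are at most $L:=1+\log_2n$ groups $G_a$. By the greedy choice, $|G_a|\le2^ah_a$, and every chain meets $G_a$ in at most $h_a$ positions. We apply Lemma B.1 with $r_v:=h_a$ for $v\in G_a$. With these rates, $\sum_v1/r_v\le L$ along every chain.

To bound $T(r)$, let $E_v$ be independent exponential variables with mean $1$. Fill each position $v$ a time $E_v/r_v$ after it becomes available. By memorylessness, the positions are filled in the random order of App. B.1, and the expected finishing time is $T(r)$. Start from the last position filled and repeatedly step back to the position whose filling made the current one available. This shows that the finishing time is the sum of $E_v/r_v$ along some chain. Hence
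$$T(r)\le L\,\mathbb E\max_vE_v\le L(1+\log n).$$

Next, let $\mathrm{KL}(p)\le K$. By (6),
$$\sum_{v\in G_a}r_vk_v\le Ch_a\min\{K,2^ah_a\}.$$
Put $j:=\min\{2^a,\lfloor K/h_a\rfloor\}\ge1$, and take $h_a$ positions from each of $C_1,\dots,C_j$. The resulting set has size $jh_a\le K$ and width at most $j$. Therefore
$$\Gamma(K)^2\ge jh_a^2\ge\tfrac12h_a\min\{K,2^ah_a\}.$$
Summing over the groups gives $\sum_vr_vk_v\le CL\,\Gamma(K)^2$. Lemma B.1 now yields $\Psi(K)\le CL\sqrt{1+\log n}\;\Gamma(K)$. $\square$

### D.2 Layered posets

Let $w=n/h$ be the size of each layer.

**Upper bound.** Thm. 3.1 gives $\Psi(K)\le CK$. This suffices when $K\le h$, because the minimum in the statement then equals $K$.

For $K>h$, put $j:=\lceil K/h\rceil$, so that $j\le\min\{w,2K/h\}$. Use (8) with all rates equal to $1$. In each layer, the number $m$ of available positions runs through $w,w-1,\dots,1$.

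Since $D_v(s)\le\log B$, the steps with $m\le j$ contribute at most
$$h\sum_{m\le j}\sqrt{\frac{B\log B}m}\le Ch\sqrt j\le C\sqrt{hK}.$$
By Cauchy–Schwarz and (6), the remaining steps contribute at most
$$\Big(BKh\sum_{j<m\le w}\frac1m\Big)^{1/2}\le\sqrt{BKh\log(w/j)}\le\sqrt{BKh\log(n/K)}.$$
Adding the two contributions gives $\Psi(K)\le C\sqrt{hK\log(en/K)}$.

**Lower bound.** For $K\le\Lambda$, use Cor. 4.1. Now let $K>\Lambda$. For $1\le j\le w$, choose $j$ disjoint sets, each containing $\lfloor w/j\rfloor$ positions from every layer. Each set has effective horizon
$$\lambda_j:=h\log(1+\lfloor w/j\rfloor).$$
Let $j$ be the largest index with $j\lambda_j\le K$. It exists because $\lambda_1=\Lambda$.

We have $j\lambda_j\ge K/2$. If $j<w$, this follows from $K<(j+1)\lambda_{j+1}\le2j\lambda_j$. If $j=w$, it follows from $j\lambda_j=n\log2$. Lemma D.1 therefore gives
$$\Psi(K)\ge\frac{\sqrt j\,\lambda_j}{120}\ge\frac{\sqrt{K\lambda_j/2}}{120}.$$
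Since $\lambda_j\ge h\log2$, we have $j\le K/(h\log2)$, and so $w/j\ge(n/K)\log2$. It follows that
$$\lambda_j\ge h\log\max\{2,(n/K)\log2\}\ge\tfrac13h\log(en/K),$$
where the last step uses $\log(e/\log2)\le2\log2$. $\square$

## E Proofs for Sections 5 and 6

### E.1 Proof of Cor. 5.1

By (1),
$$V_\omega(\Phi)-\mathbb E_{p_\omega}[\Phi+\delta]=-\mathbb E_{p_\omega}\delta-\mathrm{KL}(p_\omega)/\omega\le V_\omega(-\delta),$$
with equality when $\Phi=-\delta$. Hence
$$\mathrm{Gap}(\omega)=\sup_{\delta\in\mathcal R_\sigma}\frac1\omega\log\mathbb E_\mu e^{-\omega\delta}.$$
The first bound follows from Thm. 4.1(i). The second follows from (1) and Thm. 3.1. For the third, the negative of the error in Thm. 4.1(ii) gives $\mathrm{Gap}(\omega)\ge\sigma\Lambda/60-2\Lambda/\omega$. $\square$

### E.2 Proof of Thm. 5.1

**A maximal inequality.** For a down-set $I$, let $E_I$ denote conditional expectation under $\mu$ given $x_I$. For $g\ge0$, put $\mathcal Mg:=\max_IE_Ig$.

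If $I$ and $J$ are down-sets, the law of $x_{J\setminus I}$ given $x_I$ is $\prod_{v\in J\setminus I}\mu_v(x_v\mid x_{\prec v})$. This depends on $x_I$ only through $x_{I\cap J}$. Hence $E_IE_J=E_{I\cap J}$.

Partition $P$ into chains $C_1,\dots,C_w$. Given $I$, put $I_i:=P$ if $C_i\subseteq I$. Otherwise put $I_i:=P\setminus\{u:u\succeq v_i\}$, where $v_i$ is the least element of $C_i\setminus I$. Each $I_i$ is a down-set and $I=\bigcap_iI_i$, so $E_I=E_{I_1}\cdots E_{I_w}$.

For fixed $i$, the possible sets $I_i$ are nested and so define a filtration. Thus $\mathcal M$ is bounded pointwise by a composition of $w$ martingale maximal operators. With $\alpha:=w+1$, Doob's inequality gives
$$\|\mathcal Mg\|_\alpha\le(1+1/w)^w\|g\|_\alpha\le e\|g\|_\alpha.$$

**Proof of (4).** Let $g:=(p/\mu)^{1/\alpha}$, so that $\|g\|_\alpha=1$, and define
$$f:=\sum_{j\ge0}(2e)^{-j}\mathcal M^jg.$$
Then $f>0$, $f\ge g$ and $\|f\|_\alpha\le2$. By sublinearity, $\mathcal Mf\le2ef$.

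Given a state $s$, the variable $\log(f/\mathbb E_\mu[f\mid s])$ is therefore at least $-\log(2e)$. By Markov's inequality, it exceeds $t$ with probability at most $e^{-t}$. Its conditional second moment is at most $\log^2(2e)+2<9$. Hence
$$\delta:=\tfrac\sigma3(\log f-\mathbb E_\mu\log f)\in\mathcal R_\sigma.$$
Now $\mathbb E_p\log f\ge\mathbb E_p\log g=\mathrm{KL}(p)/\alpha$, while Jensen's inequality gives $\mathbb E_\mu\log f\le\log2$. This proves (4).

**The robust value.** We have $\omega=3(w+1)/\sigma'$. Applying (4) at noise level $\sigma'$, together with (1), gives
$$V^{\mathrm{rob}}_{\sigma'}(\Phi)\le V_\omega(\Phi)+\sigma'/3.$$
By Thm. 3.1, every $\delta\in\mathcal R_\sigma$ satisfies
$$\mathbb E_{p_\omega}[\Phi+\delta]\ge V_\omega(\Phi)-5\sigma/\sqrt b\ge V_\omega(\Phi)-\sigma'/6.$$
The two inequalities give the claim. $\square$

### E.3 Proof of Cor. 5.2

Here $p_0=\mu$, and $p_\infty$ is uniform on the maximizers of $\Phi$. If $\mathrm{KL}(p_\infty)\le K$, take $\hat p=p_\infty$. Otherwise, by continuity, we can take $\hat p=p_\omega$ with $\mathrm{KL}(p_\omega)=K$. In both cases $\hat p$ maximizes $\mathbb E_p\Phi$ subject to $\mathrm{KL}(p)\le K$, in the second case by (1). Its regret against $q$ is therefore at most $\mathbb E_q\delta-\mathbb E_{\hat p}\delta\le2\sigma\Psi(K)$.

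For the lower bound, choose $\delta\in\mathcal R_\sigma$ and $q$ with $\mathrm{KL}(q)\le K$ and $\mathbb E_q\delta=\sigma\Psi(K)$. Identify objects with elements of $\mathbb Z_B^n$. Translating $\delta$ and $q$ by the same vector preserves these properties. Let $\hat p$ be the output of the rule on $\Phi=0$. The average of $\mathbb E_{\hat p}\delta$ over all translates of $\delta$ is $\mathbb E_\mu\delta=0$. So some translate gives regret at least $\sigma\Psi(K)$. $\square$

### E.4 Proof of Prop. 6.1

For this proxy, $V_\omega(\Phi)=(n/\omega)\log\cosh(\omega/\sqrt n)$. Hence
$$\tfrac13\min\{\omega,\sqrt n\}\le V_\omega(\Phi)\le\omega/2,$$
and (1) gives $\mathbb E_p\Phi\le\sqrt{2\,\mathrm{KL}(p)}$.

(a) Let $t:=\sigma\sqrt{\chi^2(p\,\|\,\mu)}$ be the worst-case loss of $p$. Since $\mathrm{KL}\le\log(1+\chi^2)$, the guaranteed reward is at most
$$\sqrt{2\log(1+t^2/\sigma^2)}-t\le2\sqrt{\log(1/\sigma)}+2\sqrt t-t\le2\sqrt{\log(1/\sigma)}+1.$$

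(b) By (4) with $w=1$, the robust value is at most $V_{6/\sigma}(\Phi)+\sigma/3\le3/\sigma+\sigma/3$. It is also at most $\max\Phi=\sqrt n$. By Thm. 3.1, it is at least $V_\omega(\Phi)-5\sqrt2\,\sigma$ for $\omega=1/(5\sqrt2\,\sigma)$. These bounds match up to constants when $\sigma$ is small enough.

(c) Let $p$ be the point mass at the all-ones object, and use the random order of App. B.1 with equal rates. For uniform binary tokens, $|\ell_v(1)|=\|\ell_v\|$. By (7), scaled by $\sigma$, a step with $m$ available positions changes the expectation of $M$ by at most $\sigma/\sqrt m$. Hence $|\mathbb E_p\delta|\le\sigma\sum_{m\le n}m^{-1/2}\le2\sigma\sqrt n$, while $\mathbb E_p\Phi=\sqrt n$. $\square$
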